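# Tight Communication Bounds for Distributed Semi-Norm Contractions with Applications to Markov Games and Robust $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated reinforcement learning problems ask for the fixed point of an average of contractions held by different agents. With $d$ unknowns and effective horizon $\Lambda$, value iteration uploads $\tilde O(d\Lambda)$ bits per agent. To our knowledge, no lower bound polynomial in $\Lambda$ was known to hold for all protocols. We show that $\tilde\Theta(d\Lambda)$ bits are necessary and sufficient for two agents holding sup-norm or span contractions, for all $\Lambda\le\sqrt d$. The same answer holds for robust Markov decision processes when $\Lambda\le d^{1/3}$. For zero-sum Markov games, value iteration can be beaten: the answer is $\tilde\Theta(d\Lambda^{2/3})$ for all $\Lambda\le\sqrt d$. The lower bounds hold at constant accuracy, against randomized protocols with unlimited rounds, samples and computation. Our proof stores many independent search problems in the same coordinates of one fixed point, at slightly different amplitudes.

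## 1 Introduction

Distributed fixed-point iterations underlie federated Reinforcement Learning (RL). In the framework of Naskar, Thoppe, and Gupta (2025), each of $N$ agents has an operator $H_i:\mathbb R^d\to\mathbb R^d$ that contracts a common semi-norm $\upsilon$:

$$\upsilon(H_i(Q)-H_i(Q'))\le\beta\,\upsilon(Q-Q').\tag{1}$$

The agents seek a fixed point of $H=\frac1N\sum_iH_i$. Under further structural assumptions, those authors obtain the parameter-free rate $\tilde O(1/\sqrt{NT})$ after $T$ steps. Every agent uploads a full vector at every step, and they leave limited bandwidth as an open direction.

How much bandwidth is really needed? Write $\Lambda=1/(1-\beta)$. Quantized value iteration uploads $\tilde O(d\Lambda)$ bits, while describing the answer takes only $\tilde O(d)$. The issue is the factor $\Lambda$.

A polynomial horizon factor appears in many analyses of federated $Q$-learning (Woo, Joshi, and Chi 2023; Salgia and Chi 2024; Jiao et al. 2026). The closest lower bound is due to Salgia and Chi (2024). They show that $\tilde\Omega(d\Lambda)$ bits are needed for any speedup, but only for algorithms that alternate local $Q$-learning steps with averaging.

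Bounds for unrestricted protocols concern other problems. These include convex optimization and linear systems (Tsitsiklis and Luo 1987; Vempala, Wang, and Woodruff 2020; Ghadiri et al. 2024), and Brouwer fixed points of maps that may expand distances (Roughgarden and Weinstein 2016). On the algorithmic side, the query algorithm of Chen, Li, and Yannakakis (2025) yields $\tilde O(d^2)$ bits for sup-norm contractions.

Two obstacles stand in the way of a general lower bound. First, a proposed fixed point can be verified with $\tilde O(d)$ bits. A direct reduction from set disjointness, which has no short certificates, therefore cannot give more. Second, a contraction cannot amplify a difference between two inputs, so Boolean constructions lose their signal when placed in a feedback loop.

| Reference | Problem | Upper bound | Lower bound | Lower bound covers |
|---|---|---|---|---|
| Naskar et al. (2025) | Semi-norm contractions | $dT$ real numbers | none | |
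| Salgia and Chi (2024) | Identical discounted MDPs | $d\Lambda$ | $d\Lambda$ | Local $Q$-learning with averaging |
| **This work** | Sup-norm and span contractions | $d\Lambda$ | $d\Lambda$ for $\Lambda\le\sqrt d$ | All protocols |
| **This work** | Zero-sum Markov games | $d\Lambda^{2/3}$ | $d\Lambda^{2/3}$ for $\Lambda\le\sqrt d$ | All protocols |
| **This work** | Robust MDPs | $d\Lambda$ | $d\Lambda$ for $\Lambda\le d^{1/3}$ | All protocols |

*Table 1: Uploaded bits, up to logarithmic factors. MDP stands for Markov Decision Process. Our lower bounds use two heterogeneous agents.*

The **key highlights** are as follows.

1. **Value iteration is communication-optimal** for distributed sup-norm and span contractions, and already for robust MDPs.
2. For zero-sum Markov games, the **optimal horizon exponent is $2/3$**. We give both a deterministic protocol and a matching lower bound.
3. Our main tool is a way to **reuse coordinates across amplitudes**. One hard search problem costs about $d$ bits but has a certificate that occupies only about $\sqrt d$ coordinates. We fit about $\sqrt d$ such problems into one fixed point.

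## 2 Problem Setup and Our Goal

Let $\upsilon$ be the norm $\|\cdot\|_\infty$ or the span semi-norm $\|x\|_{\rm sp}=\max_jx(j)-\min_jx(j)$. Agent $i$ knows an operator $H_i$ that satisfies (1) and $\upsilon(H_i(0))\le1$. Let $Q^*$ satisfy $\upsilon(H(Q^*)-Q^*)=0$. It is unique up to the null space of $\upsilon$.

In a *protocol*, the agents upload bits to a server in an order determined by the transcript. Broadcasts from the server, shared random bits and local computation are free. The protocol is *$\varepsilon$-accurate* if, on every input, the server's output satisfies $\upsilon(\hat Q-Q^*)\le\varepsilon$ with probability at least $3/4$. Its *cost* is the worst-case total number of uploaded bits.

Our goal is to determine the least cost over instances of dimension at most $d$. An agent that knows its model can generate its own samples. Hence our lower bounds also apply to learning from any amount of data.

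Throughout, $\log$ has base 2, $\varepsilon\in(0,1]$, and $\varepsilon_0=1/20$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. Tildes hide powers of $\log(d\Lambda/\varepsilon)$.

## 3 Main Result and RL Applications

All lower bounds below are stated under the following assumption.

**Assumption $\mathcal A$.** There are $N=2$ agents, $d$ is sufficiently large, and $\Lambda\ge\log^7d$.

The lower bounds extend to every even $N$ by replicating the two agents. For smaller $\Lambda$, the $\Omega(d)$ bits needed to describe the answer already match the upper bounds up to logarithms.

### 3.1 Communication Complexity of Semi-Norm Contractions

**Theorem 3.1.** *Let $\upsilon$ be $\|\cdot\|_\infty$ or $\|\cdot\|_{\rm sp}$.*

*(a) For every $N$, a deterministic $\varepsilon$-accurate protocol uploads $O(d\Lambda\log^2(2\Lambda/\varepsilon))$ bits per agent.*

*(b) Under $\mathcal A$, every $\varepsilon_0$-accurate protocol costs*

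$$\Omega\!\left(\frac{d\,\min\{\Lambda,\sqrt d\}}{\log^3d}\right).$$

**Remark 3.2 (Optimality).** Part (a) is ordinary quantized value iteration. Part (b) says that, for $\Lambda\le\sqrt d$, no use of local training, compression, acceleration or model sharing improves on it by more than logarithmic factors in the worst case.

### 3.2 Reinforcement Learning Applications

In both applications, $d$ is the size of the $Q$-table, rewards lie in $[0,1]$, $\beta$ is the discount factor $\gamma$, and $\upsilon=\|\cdot\|_\infty$.

**Zero-sum Markov games.** The agents share the state and action spaces. Agent $i$ has rewards $r_i$, a transition matrix $P_i$, and the operator

$$H_i(Q)=r_i+\gamma P_iF(Q).\tag{2}$$

Here $F(Q)(s)$ is the value of the matrix game $Q(s,\cdot,\cdot)$ (Shapley 1953). The game is *turn-based* if only one player has a choice at each state. The fixed point $Q^*$ solves the game with averaged rewards and transitions.

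**Theorem 3.3 (Markov games).**

*(a) For every $N$ and $\Lambda\le d^3$, a deterministic $\varepsilon$-accurate protocol uploads $O(d\Lambda^{2/3}\log^2(2d\Lambda/\varepsilon))$ bits per agent.*

*(b) Under $\mathcal A$, every $\varepsilon_0$-accurate protocol costs*

$$\Omega\!\left(\frac{d\,\min\{\Lambda,\sqrt d\}^{2/3}}{\log^7d}\right).$$

*This holds even for turn-based games with two actions per state and $r_1=r_2$.*

**Remark 3.4 (Linear speedup).** Suppose each agent draws $T$ transitions per table entry, and the agents run (a) on their empirical models. Apply Hoeffding's inequality to the fixed vector $F(Q^*)$ and use contraction. With probability $1-p$, the error is at most $\varepsilon+\Lambda^2\sqrt{\ln(2d/p)/(2NT)}$. Thus the rate $1/\sqrt{NT}$ is attained with communication polylogarithmic in $T$. Below the threshold in (b), the error need not vanish even as $T\to\infty$.

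**Remark 3.5 (Memory).** In our hard games, each row of the averaged transition matrix is known to at least one agent. Consider an algorithm that reads these rows as a stream, in an arbitrary order, with $\tilde O(d)$ memory. The agents can simulate it by exchanging its memory. For $\Lambda\le\sqrt d$, it therefore needs $\tilde\Omega(\Lambda^{2/3})$ passes.

**Robust $Q$-learning.** Agent $i$ has a compact convex set $\mathcal P_i(s,a)$ of next-state distributions for each state-action pair (Iyengar 2005). Its operator is

$$H_i(Q)(s,a)=r_i(s,a)+\gamma\min_{p\in\mathcal P_i(s,a)}\sum_{s'}p(s')\max_{a'}Q(s',a').$$

Theorem 3.1(a) applies to these operators. In contrast to Markov games, it cannot be improved.

**Theorem 3.6 (Robust MDPs).** *Under $\mathcal A$, every $\varepsilon_0$-accurate protocol costs*

$$\Omega\!\left(\frac{d\,\min\{\Lambda,d^{1/3}\}}{\log^7d}\right).$$

*This holds even with two actions, $r_1=r_2$, and uncertainty sets that are faces of the simplex.*

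## 4 Proof Outline

The proofs have five steps.

1. Define a search problem with many levels, each of which is hard.
2. Encode its solution in one vector that can be decoded without expanding distances.
3. Make this vector the fixed point of a contraction.
4. Realize the contraction as a game or a robust MDP.
5. Match the bound for games with a protocol.

The Appendix contains the full proofs.

**Step 1 (A hard search problem).** A single level below is a variant of the pointer functions of Göös, Pitassi, and Watson (2015). Randomized versions of these appear in Ambainis et al. (2017) and Göös et al. (2018). Our way of hiding the pointers is in the spirit of the cheat sheets of Aaronson, Ben-David, and Kothari (2016).

Let $K$ be a large power of two, and set

$$k=\lfloor K/(16\log K)\rfloor,\qquad L=\lfloor k/2\rfloor.$$

A *cell* is a pair $v=(c,u)\in[k]\times[2K]$, and $c$ is its *column*. The cell is a *flag* if $u\le K$ and a *key cell* otherwise.

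Fix a $(k\log K)\times K$ matrix $G$ over $\mathbb F_2$ in which every nontrivial combination of rows has weight greater than $K/4$. Such a matrix exists, since a random one fails with probability at most $2^{K/16}e^{-K/8}<1$.

An input has a bit $z_{t,v}$ for each *level* $t\in[L]$ and each cell $v$. It is *valid* if there are distinct columns $c_1,\dots,c_L$ and, for each column $c$, distinct positions $u_{1,c},\dots,u_{L,c}\in[K]$, such that the following hold at every level $t$:

- **(V1)** A flag $(c,u)$ has bit 1 exactly when $c\ne c_t$ and $u=u_{t,c}$.
- **(V2)** Multiplying the key bits of column $c_t$ by $G$ gives the binary encoding of $(u_{t,c})_{c\in[k]}$.

The task is to output $(c_1,\dots,c_L)$. On invalid inputs, every output is accepted.

To split the input between the agents, identify $+1$ with true and $-1$ with false. Agent $i$ receives $a^i_{t,v}\in\{\pm1\}^b$, and

$$z_{t,v}=\mathrm{IP}(a^1_{t,v},a^2_{t,v}),$$

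where IP is the parity of the coordinatewise ANDs.

**Lemma 4.1.** *There is a constant $c_0$ such that, if $b\ge c_0\log(MK^3)$, then solving $M$ instances simultaneously with probability $2/3$ requires $\Omega(MK^3b/\log^2K)$ bits of communication.*

**Step 2 (Amplitude encoding).** Level $t\le L$ *requests* every cell of column $c_t$, and the flag $(c,u_{t,c})$ of every column $c$. Add a level $L+1$ that requests all cells, with $a^i_{L+1,v}=(-1,\dots,-1)$ and hence $z_{L+1,v}=0$. Let $\tau(v)$ be the first level that requests $v$.

Set $\delta=1/(4L)$ and $w_t=1-2\delta(t-1)\in[1/2,1]$. Encode a valid input by the vector

$$y^*_v=\begin{cases}+w_{\tau(v)}&\text{if }z_{\tau(v),v}=1,\\-w_{\tau(v)}&\text{otherwise.}\end{cases}\tag{3}$$

This vector has one coordinate per cell, shared by all the levels.

A *min-max circuit* is an acyclic circuit with gates for binary minimum, binary maximum, negation, constants in $[-2,2]$, and addition of such constants. Each of its outputs is 1-Lipschitz in $\|\cdot\|_\infty$.

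**Lemma 4.2 (Decoder).** *The signs of $y^*$ determine $(c_1,\dots,c_L)$. Moreover, there is a min-max circuit of size $O(K^3)$ and depth $O(\log^2K)$, independent of the input, whose outputs $D_{v,t}(y)$ have the following property. For every valid input, every cell $v$, and all numbers $\alpha_t$ with $|\alpha_t|\le w_t+\delta$,*

$$\min_{t\in[L+1]}\{\alpha_t+D_{v,t}(y^*)\}=\alpha_{\tau(v)}.\tag{4}$$

The left side of (4) has the form of McShane's (1934) Lipschitz extension. It reads entry $\tau(v)$ of an arbitrary table. The essential point is that this entry may exceed $|y^*_v|$ in magnitude by $\delta$. That margin pays for the contraction.

**Step 3 (Closing the loop).** Each agent uses (4) to read its own bits at level $\tau(v)$. Their inner product reproduces $y^*_v$. This exhibits a fixed point of a contraction with $\Lambda=O(L)$. Since the fixed point is unique, every accurate protocol must find it. Up to logarithms, $d\approx K^2$, $\Lambda\approx K$, and the cost is $K^3$.

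**Step 4 (Realization in RL models).** The following lemma converts circuits into games. A *chance gate* returns a fixed convex combination of any number of earlier gates.

**Lemma 4.3.** *Let $\Phi$ be computed by a circuit with $n$ min-max and chance gates, inputs included, and depth $\ell\ge1$. Suppose that $y^*=\gamma^{\ell+1}\Phi(y^*)$. Then there is a turn-based game with $O(n\ell)$ states, two actions per state and rewards in $[-2,2]$, in which each $y^*_v$ is the value of a designated state. The weights of the chance gates affect only the transition probabilities, and do so linearly.*

In a game of the form (2), an agent can store private data only in linear averages. We store about $K$ bits in one transition row as Walsh coefficients. Reading one coefficient produces a drift of about $\delta/\sqrt K\approx K^{-3/2}$. A horizon $\Lambda\approx K^{3/2}$ turns this drift into a constant. With $b=K$, we obtain $d\approx K^3$ and cost $K^4\approx d\Lambda^{2/3}$.

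**Step 5 (The protocol for games).** The agents upload their Bellman updates only once every $h$ steps. In between, public models of the transition matrices predict the updates. Each row of these models needs $\tilde O(h^2)$ corrections in total. The cost per agent is $\tilde O(d(\Lambda/h+h^2))$, which is least at $h\approx\Lambda^{1/3}$.

## 5 Conclusions and Future Directions

We have determined, up to logarithms, the communication needed by two heterogeneous agents to solve high-dimensional sup-norm and span contractions, robust MDPs and zero-sum Markov games. The horizon exponent is $1$ for the first two problems and $2/3$ for the third.

The results have three limits. They are tight only for a fixed number of agents. They leave a gap at very long horizons, where sup-norm contractions need between $\tilde\Omega(d^{3/2})$ and $\tilde O(d^2)$ bits. Finally, the hard instances use both minimization and maximization. Our lower bounds therefore make no claim about ordinary MDPs, or about the greedy update structure that Naskar et al. (2025) assume for their rate.

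## Appendix

## A Proof of Theorem 3.1

### A.1 Proof of Lemma 4.1

We use the following published theorem. It is the inner-product case of the main result of Chattopadhyay et al. (2021).

**Lifting theorem.** *There is a constant $c_0$ with the following property. Let $\mathcal R$ be a search problem on $\{0,1\}^n$, and let $b\ge c_0\log n$. Suppose a public-coin protocol with $B$ bits solves $\mathcal R$, composed coordinatewise with the $b$-bit inner product, with error at most $1/3$. Then a randomized decision tree with $O(B/b+1)$ queries solves $\mathcal R$ with error at most $1/3+2^{-\Omega(b)}$.*

Our $M$ instances have at most $MK^3$ bits. It therefore suffices to show that a decision tree with success probability $0.6$ needs $\Omega(MLkK)=\Omega(MK^3/\log^2K)$ queries.

**Reduction to one level.** Draw the instances independently. In each, choose the distinct columns and distinct positions uniformly, and choose the key bits uniformly subject to (V2). By averaging, we may assume the tree is deterministic. Let $q$ be its depth.

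Some level $t$ of some instance receives at most $q/(ML)$ queries in expectation. Abort the tree before it makes more than $q'=10q/(ML)$ queries to that level. By Markov's inequality, it still outputs $c_t$ with probability at least $1/2$. Fix all random choices of the other levels and instances so that this remains true.

Now $c_t$ is uniform on a set $\mathcal C$ of at least $k/2$ columns. The positions $u_{t,c}$ are independent of each other and of $c_t$. Each is uniform on at least $K/2$ values.

**Comparison with a null distribution.** Let $\mathbb P_c$ be the law of this level given $c_t=c$. Let $\mathbb P_0$ be the law in which every column $c$ has its single 1-flag at $u_{t,c}$ and all key bits are uniform. Call column $c$ *exposed* if the tree reads the flag $(c,u_{t,c})$ or more than $K/4$ bits of that column.

Under $\mathbb P_c$, given the positions, any $K/4$ key bits of column $c$ are uniform. Indeed, a nontrivial parity of these bits lies outside the row space of $G$, so it is unbiased. Hence every run that does not expose $c$ has the same probability under $\mathbb P_c$ and $\mathbb P_0$. It follows that

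$$\mathbb P_c(\text{output }c)\le\mathbb P_0(\text{output }c)+\mathbb P_0(c\text{ is exposed}).$$

Under $\mathbb P_0$, at most $4q'/K$ columns receive more than $K/4$ queries. Each of the first $K/4$ queries to a column discovers its 1-flag with conditional probability at most $4/K$. So the expected number of exposed columns is at most $8q'/K$. Averaging over $c\in\mathcal C$ gives

$$\frac12\le\frac{1+8q'/K}{k/2}.$$

Thus $q'=\Omega(kK)$ and $q=\Omega(MLkK)$. ∎

### A.2 Proof of Lemma 4.2

For a column $c$, let $t(c)$ be the level with $c_{t(c)}=c$. Put $t(c)=L+1$ if there is none. The positions in column $c$ are distinct, so (V1) and (3) show that its flags carry the values

$$w_1,\ \dots,\ w_{t(c)-1},\ -w_{t(c)},\ \dots,\ -w_{t(c)}\tag{5}$$

in some order. Exactly $t(c)-1$ of these are positive. This proves the first claim.

Say that a number *$t$-represents* a statement if it is at least $w_t$ when the statement is true, and at most $-w_t$ when it is false. Minimum, maximum and negation act on $t$-representations as AND, OR and NOT. We now build the circuit for all $t\in[L]$ in parallel and evaluate it at $y=y^*$.

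**Finding the columns.** Sort the flags of each column with Batcher's (1968) network, which has $O(K\log^2K)$ comparators and depth $O(\log^2K)$. Let $s_{c,t}$ be the $t$-th largest value, and put $s_{c,0}=1$. By (5), $s_{c,t}=w_t$ for $1\le t<t(c)$, and $s_{c,t}=-w_{t(c)}$ for $t\ge t(c)$. Define

$$C_{t,c}=\min\{-s_{c,t},\ s_{c,t-1}\}.$$

This equals $w_t$ if $t=t(c)$, and it is at most $-w_t$ otherwise. So it $t$-represents the statement $c=c_t$.

**Reading the keys.** The key cells of column $c_t$ are first requested at level $t$. Therefore

$$\max_{c}\ \min\{C_{t,c},\ y_{(c,K+u)}\}$$

$t$-represents the key bit $z_{t,(c_t,K+u)}$.

**Finding the requests.** Multiply these key bits by $G$ using balanced parity trees. By (V2), this gives $t$-representations of the binary digits of every $u_{t,c}$. Compare these digits with each $u\in[K]$, and combine the results with $C_{t,c}$. We obtain, for every cell $v$, a number $e_{v,t}$ that $t$-represents the statement "level $t$ requests $v$". Also put $e_{v,L+1}=w_{L+1}$.

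**The outputs.** Define

$$D_{v,t}=\max\Big\{0,\ \ w_t-e_{v,t},\ \ \max_{t'<t}(w_{t'}+e_{v,t'})\Big\}.$$

Write $\tau=\tau(v)$. For $t=\tau$, no term is positive, so $D_{v,\tau}=0$. For $t<\tau$, the second term is at least $2w_t$. For $t>\tau$, the third term is at least $2w_\tau$. Consecutive amplitudes differ by $2\delta$, so every $t\ne\tau$ satisfies

$$D_{v,t}\ \ge\ 2w_{\min\{t,\tau\}}\ \ge\ (w_t+\delta)+(w_\tau+\delta)\ \ge\ \alpha_\tau-\alpha_t.$$

This proves (4).

**Size.** Sorting uses $O(kK\log^2K)$ gates. Reading the keys, the parities and the comparisons use $O(K^2)$ gates per level. The prefix maxima can be computed by repeated doubling, with $O(L\log L)$ gates per cell. The total size is $O(K^3)$. Every stage after sorting has depth $O(\log K)$. ∎

### A.3 Proof of Theorem 3.1(b)

Take $b=\lceil2c_0\log d\rceil$. Let $K$ be the largest power of two not exceeding $\min\{\Lambda,\sqrt{d/b}\}$.

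For one instance, use coordinates $(v,i,j)$, where $v$ is a cell, $i\in\{1,2\}$ and $j\in[b]$. There are at most $K^2b$ of them. Let $Y_v(Q)$ be a Boolean circuit for IP, written with minimum, maximum and negation, applied to $Q(v,1,\cdot)$ and $Q(v,2,\cdot)$. Agent $i$ defines

$$H_i(Q)(v,i,j)=\min_t\big\{(2-\beta)\,w_t\,a^i_{t,v}(j)+\beta D_{v,t}(Y(Q))\big\},$$

$$H_i(Q)(v,i',j)=\beta\,Q(v,i',j)\qquad\text{for }i'\ne i.$$

This operator depends only on agent $i$'s input. It is a $\beta$-contraction in $\|\cdot\|_\infty$ on all inputs, valid or not.

For a valid input, we claim that

$$Q^*(v,i,j)=w_{\tau(v)}\,a^i_{\tau(v),v}(j).\tag{6}$$

Indeed, the vector (6) satisfies $Y(Q^*)=y^*$. Since $\Lambda\ge K\ge16L$, we have $2(1-\beta)/\beta\le\delta$, and hence $(2-\beta)w_t/\beta\le w_t+\delta$. By (4), agent $i$ maps its own coordinates of (6) to $(2-\beta)$ times their values. The other agent multiplies the same coordinates by $\beta$. So the average fixes (6), and uniqueness proves the claim.

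All entries of $Q^*$ have magnitude at least $1/2$. Their signs determine the signs of $y^*$, and hence solve the search problem. Also,

$$\|H_i(0)\|_\infty\le\|H_i(Q^*)\|_\infty+\|Q^*\|_\infty\le3.$$

Replacing $H_i(Q)$ by $H_i(6Q)/6$ meets the normalization of Section 2. The entries of the fixed point then have magnitude at least $1/12>\varepsilon_0$.

Place $M=\lfloor d/(K^2b)\rfloor$ instances on disjoint coordinates. Then $MK^3\le d^2$, so Lemma 4.1 applies. The two agents can simulate the server, so the cost is

$$\Omega(MK^3b/\log^2K)=\Omega(dK/\log^2d).$$

This gives the stated bound for $\|\cdot\|_\infty$.

For the span, start from dimension $\lfloor d/2\rfloor$ and define

$$\tilde H_i(x,x')=\Big(H_i\big(\tfrac{x-x'}2\big),\ -H_i\big(\tfrac{x-x'}2\big)\Big).$$

We have $\|(x,-x)\|_{\rm sp}=2\|x\|_\infty$ and $\|x-x'\|_\infty\le\|(x,x')\|_{\rm sp}$. Hence $\tilde H_i$ is a $\beta$-contraction in span, with $\|\tilde H_i(0)\|_{\rm sp}\le1$. The averaged operator has fixed point $(Q^*,-Q^*)$. If $(x,x')$ is within $\varepsilon_0$ of it in span, then $(x-x')/2$ is within $\varepsilon_0/2$ of $Q^*$. The same lower bound follows. ∎

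### A.4 Proof of Theorem 3.1(a)

Start from $Q_0=0$. At step $t$, each agent uploads $H_i(Q_t)$, rounded to multiples of $\varepsilon/(2\Lambda)$. In the span case, it first subtracts its first coordinate from every entry. Let $Q_{t+1}$ be the average of the uploads. Then

$$\upsilon(Q_{t+1}-Q^*)\le\beta\,\upsilon(Q_t-Q^*)+\varepsilon/(2\Lambda).$$

Since $\upsilon(Q^*)\le\Lambda$, it suffices to take $\lceil\Lambda\ln(2\Lambda/\varepsilon)\rceil$ steps. Every uploaded entry has magnitude $O(\Lambda)$, so it needs $O(\log(2\Lambda/\varepsilon))$ bits. ∎

## B RL Applications: Proofs of Theorems 3.3 and 3.6

### B.1 Proof of Lemma 4.3

Give inputs depth 0 and constant gates depth 1. Create a state $(g,\sigma,m)$ for each gate $g$, each sign $\sigma\in\{\pm1\}$, and each $m$ with $\mathrm{depth}(g)\le m\le\ell$. Add an absorbing state with reward zero.

If $m>\mathrm{depth}(g)$, the state moves to $(g,\sigma,m-1)$. If $m=\mathrm{depth}(g)$, it behaves as follows.

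- A minimum or maximum gate offers a choice between the states $(g',\sigma,m-1)$ of its two arguments. The maximizer chooses at a maximum gate with $\sigma=1$ and at a minimum gate with $\sigma=-1$. The minimizer chooses otherwise.
- A chance gate moves to the states $(g',\sigma,m-1)$ of its arguments, with its weights as probabilities.
- A gate $-g'$ moves to $(g',-\sigma,m-1)$.
- A gate $g'+c$ pays $\gamma^m\sigma c$ and moves to $(g',\sigma,m-1)$.
- A constant gate $c$ pays $\gamma\sigma c$ and moves to the absorbing state.
- An input $y_v$ moves to $(\Phi_v,\sigma,\ell)$.

All other rewards are zero. A state without a choice has two identical actions.

Assign the value $\gamma^m\sigma g(y^*)$ to $(g,\sigma,m)$, and zero to the absorbing state. The Bellman equation holds at input states because $y^*=\gamma^{\ell+1}\Phi(y^*)$. It holds at all other states by construction. Its solution is unique, so the state $(y_v,1,0)$ has value $y^*_v$. ∎

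Replacing every reward $r$ by $(r+2)/4$ puts the rewards in $[0,1]$. It changes each value $V$ to $(V+2\Lambda)/4$. Since $|y^*_v|/4\ge1/8>\varepsilon_0$, an $\varepsilon_0$-accurate output still reveals the signs of $y^*$. We use this rescaling in both lower bounds below.

### B.2 Proof of Theorem 3.3(b)

Let $K$ be the largest power of two not exceeding $\min\{\Lambda,\sqrt d\}^{2/3}/\log^3d$, and take $b=K$. By $\mathcal A$, we have $b\ge2c_0\log d$.

Identify each $t\in[L+1]$ with its binary expansion, a nonzero vector in $\{0,1\}^{\log K}$. Draw independent public signs $\epsilon_t$, and define

$$\xi_t(l)=\epsilon_t(-1)^{\langle t,l\rangle},\qquad l\in\{0,1\}^{\log K}.$$

Under the uniform law of $l$, these functions are orthonormal and have mean zero.

We extend the decoder by four stages for each cell $v$. All values below are evaluated at $y=y^*$, with $\tau=\tau(v)$.

**Stage 1: selecting a Walsh function.** For every $l$, compute

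$$X_l=\min_t\{(w_t+\delta)\xi_t(l)+D_{v,t}\}.$$

By (4), $X_l=(w_\tau+\delta)\xi_\tau(l)$.

All $K$ of these minima can be computed with $O(K\log K)$ gates and depth $O(\log K)$. For a sign $\sigma$, a string $l'$ of length $m$, and a string $t'$ of length $\log K-m$, put

$$B^\sigma(t',l')=\min_{t=t't''}\big\{\sigma(-1)^{\langle t'',l'\rangle}\epsilon_t(w_t+\delta)+D_{v,t}\big\}.$$

Here $t't''$ denotes concatenation, and terms with $t\notin[L+1]$ are omitted. For a bit $e$ and a prefix $t'$ that is one bit shorter,

$$B^\sigma(t',el')=\min\big\{B^\sigma(t'0,l'),\ B^{\sigma(-1)^e}(t'1,l')\big\}.$$

There are at most $2K$ quantities for each $m$, and $X_l=B^{+1}(\varnothing,l)$.

**Stage 2: perturbing the cell.** Compute

$$Z_l=\max\{y_v-\delta,\ \min\{y_v+\delta,\ X_l\}\}.$$

Since $|y^*_v|=w_\tau$, we get $Z_l=y^*_v+\delta\,\xi_\tau(l)$.

**Stage 3: reading private bits.** Let $\ell=O(\log^2K)$ be the depth of the completed circuit. It does not depend on the chance weights. Set

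$$\kappa=\gamma^{-(\ell+1)}-1=O(\log^2d/\Lambda).$$

For each agent $i$ and each $j\in[b]$, define

$$\rho_{i,j}(l)=\frac{2\kappa}{\delta}\sum_{t=1}^{L+1}w_t\,a^i_{t,v}(j)\,\xi_t(l).$$

For each sign $\sigma$, add a chance gate with arguments $(Z_l)_l$. Agent $i$ gives it the weights $(1+\sigma\rho_{i,j}(l))/K$, and the other agent gives it uniform weights. These weights sum to one; we check their nonnegativity below. With the two agents' weights averaged, orthonormality shows that the gate returns

$$\frac1K\sum_l\Big(1+\frac{\sigma\rho_{i,j}(l)}2\Big)\big(y^*_v+\delta\xi_\tau(l)\big)=y^*_v+\kappa w_\tau\,\sigma\,a^i_{\tau,v}(j).\tag{7}$$

**Stage 4: computing the inner product.** By (7), every input bit of IP and its complement are available, with $y^*_v+\kappa w_\tau$ for true and $y^*_v-\kappa w_\tau$ for false. Given both, IP has a circuit of size $O(b)$ and depth $O(\log b)$ that uses only AND and OR: compute each node of a parity tree together with its complement. Apply this circuit with minimum and maximum gates. Its output is

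$$\Phi_v(y^*)=y^*_v+\kappa w_\tau\,\mathrm{sign}(y^*_v)=(1+\kappa)\,y^*_v.$$

Thus $y^*=\gamma^{\ell+1}\Phi(y^*)$.

**The game.** There are $2kK=O(K^2/\log K)$ cells, so the circuit has $O(K^3)$ gates. Lemma 4.3 gives each agent a game with $O(K^3\log^2K)$ state-action pairs. The two games have the same rewards, and their average has the values $y^*_v$. Take disjoint copies for $M=\Theta(d/(K^3\log^2K))$ instances. The choice of $K$ ensures $M\ge1$.

It remains to check the weights. Fix the agents' inputs. By Hoeffding's inequality, each sum $\sum_tw_ta^i_{t,v}(j)\xi_t(l)$ exceeds $\sqrt K\log d$ in magnitude with probability at most $2e^{-(\log d)^2/2}$. There are at most $d^2$ such sums. Since $2/\delta\le K$, with probability $1-o(1)$ we have everywhere

$$|\rho_{i,j}(l)|\le\kappa K^{3/2}\log d=O(\log^{-3/2}d)\le1.$$

An agent whose weights fail this test uses uniform weights instead.

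An $\varepsilon_0$-accurate protocol therefore solves all $M$ instances with probability at least $3/4-o(1)\ge2/3$. By Lemma 4.1, it costs

$$\Omega(MK^4/\log^2K)=\Omega(dK/\log^4d).$$

Substituting $K$ gives the result. ∎

### B.3 Proof of Theorem 3.3(a)

We use only that $F(0)=0$ and that $F$ is 1-Lipschitz in $\|\cdot\|_\infty$. The protocol combines the recentering of variance-reduced value iteration (Sidford et al. 2018) with the lazily updated multiplicative weights of Hardt and Rothblum (2010).

**Clipped iteration.** A *phase* begins with $\|Q_0-Q^*\|_\infty\le R$. The first phase has $Q_0=0$ and $R=\Lambda$. Put $\eta=R/(4\Lambda)$. At step $t$, the agents form a public vector $\hat H_t$ with

$$\|\hat H_t-H(Q_t)\|_\infty\le\eta.\tag{8}$$

They then set $Q_{t+1}=Q_t+\mathrm{clip}(\hat H_t-Q_t)$, where each coordinate is clipped to $[-\eta,\eta]$.

Let $R_t=R-t\eta$. We claim that $\|Q_t-Q^*\|_\infty\le R_t$ for all $t\le\lceil2\Lambda\rceil$. Suppose this holds for some $t<2\Lambda$. Then $R_t\ge R/2$, so

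$$\|\hat H_t-Q^*\|_\infty\le\gamma R_t+\eta\le R_{t+1}.$$

Consider, in one coordinate, the interval of radius $R_{t+1}$ about $Q^*$. It contains $\hat H_t$ and lies within $\eta$ of $Q_t$. So it contains $Q_{t+1}$, which proves the claim. Each phase of $\lceil2\Lambda\rceil$ steps halves $R$, and $\lceil\log(\Lambda/\varepsilon)\rceil$ phases suffice.

**Forming the estimates.** Let $h=\lceil\Lambda^{1/3}\rceil$. At the start of a phase, and every $h$ steps after that, call the current iterate $\bar Q$. Each agent then uploads a vector $\bar H_i$ within $\eta/2$ of $H_i(\bar Q)$. Because of clipping, at every step the public vector

$$x=\frac{F(Q_t)-F(\bar Q)}{h\eta}$$

has entries in $[-1,1]$.

Everyone also maintains stochastic matrices $\hat P_i$. Their rows start uniform and are never reset. Put $\theta=1/(2h)$. While some row $j$ satisfies $|(P_i-\hat P_i)(j,\cdot)\,x|>\theta$, agent $i$ uploads $j$ and the sign $\sigma$ of this difference. Everyone then updates

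$$\hat P_i(j,s)\ \propto\ \hat P_i(j,s)\,e^{\sigma\theta x(s)}.$$

When no such row remains, the agent sends a stop signal. The vector

$$\hat H_t=\frac1N\sum_i\big(\bar H_i+\gamma h\eta\,\hat P_ix\big)$$

now has error at most $\eta/2+h\eta\theta=\eta$. So (8) holds.

**Counting bits.** Consider one update, and write $p$ and $\hat p$ for the true and public rows. By Hoeffding's lemma, $\mathrm{KL}(p\,\|\,\hat p)$ decreases by

$$\sigma\theta\,px-\ln\sum_s\hat p(s)e^{\sigma\theta x(s)}\ \ge\ \sigma\theta\,(p-\hat p)x-\frac{\theta^2}2\ \ge\ \frac{\theta^2}2.$$

This divergence is initially at most $\ln d$. Hence each row is updated at most $8h^2\ln d$ times over the whole run.

For each agent, the updates cost $O(dh^2\log^2(2d))$ bits. The vectors $\bar H_i$ cost $O(d(\Lambda/h)\log^2(2\Lambda/\varepsilon))$ bits. The stop signals cost $O(\Lambda\log(2\Lambda/\varepsilon))$ bits, which is of no larger order because $\Lambda\le d^3$. Adding these gives the bound. ∎

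### B.4 Proof of Theorem 3.6

Let $K$ be the largest power of two not exceeding $\min\{\Lambda,d^{1/3}\}/\log^3d$, and take $b=K$. A minimizer's choice between two states can be written as a robust transition: its uncertainty set consists of all distributions on those two states. We may therefore use the states of Appendix B.1, with the same uncertainty sets for both agents.

**Public part.** Extend the decoder by the gates $\pm w_t/\lambda+D_{v,t}$, where $\lambda$ is specified next. Let $\ell_1$ be the depth of this circuit. Let $\ell_2=O(\log b)$ be the depth of a circuit for IP with $O(b)$ minimum, maximum and negation gates. Set

$$\lambda=\frac{\gamma^{\ell_1+\ell_2+2}}{2-\gamma}.$$

Then $1/\lambda-1=O(\log^2d/\Lambda)\le\delta$, so $w_t/\lambda\le w_t+\delta$. Create the states of the extended decoder as in Appendix B.1. Assign them the values $\gamma^m\sigma g(y^*)$, leaving the moves from the input states undefined for now.

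**Private part.** Add a state $(v,i,j,\sigma)$ with reward zero for each cell $v$, agent $i$, index $j\in[b]$ and sign $\sigma$. Agent $i$'s uncertainty set there consists of all distributions on the states $(g,1,\ell_1)$ with

$$g=\sigma\,a^i_{t,v}(j)\,w_t/\lambda+D_{v,t},\qquad t\in[L+1].$$

The other agent's set contains only the self-loop. Write $\tau=\tau(v)$. By (4), the averaged Bellman equation at this state is

$$V=\frac\gamma2\,\gamma^{\ell_1}\,\frac{\sigma a^i_{\tau,v}(j)\,w_\tau}{\lambda}+\frac\gamma2\,V.$$

Its solution is $V=\gamma^{-(\ell_2+1)}\sigma\,a^i_{\tau,v}(j)\,w_\tau$.

**Closing the loop.** For each cell $v$, use these states as the signed input states of the IP circuit, and build its remaining states as in Appendix B.1. Its output state of sign $\sigma$ has value $\gamma^{-1}\sigma y^*_v$. Let the decoder's input state $(y_v,\sigma,0)$ move to that output state.

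All Bellman equations now hold. By uniqueness, the state $(y_v,1,0)$ has value $y^*_v$. One instance uses $O(K^3\log^2K)$ state-action pairs. Take $M=\Theta(d/(K^3\log^2K))$ disjoint instances and rescale the rewards. Lemma 4.1 gives the cost $\Omega(dK/\log^4d)$, which is the stated bound. ∎
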